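# Sparse Linear Regression beyond the Null Space Property: Truncated $\ell_1$ Relaxations and the Running Time Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An $r$-sparse regression vector is stably identifiable when the design has the null space property (NSP) of order $2r$ with any finite constant $\gamma$, whereas $\ell_1$-minimization is certified only for $\gamma<1$. We determine the computational cost of the range $\gamma\ge1$. It is governed by the number $\Delta=(1-1/\gamma)r$. For $n$ predictors, we give a sequential convex relaxation algorithm that recovers the vector from $(rn)^{\Delta+O(1)}$ truncated $\ell_1$-norm problems. With noise, it returns the oracle estimator under a minimum signal condition. Conversely, under the randomized exponential time hypothesis, every algorithm needs time $n^{\Omega(\Delta)}$. The constant in this exponent is independent of $r$, $\gamma$ and the order of the NSP. Hence recovery takes polynomial time if and only if $\gamma=1+O(1/r)$. The lower bound holds for binary signals, and for designs on which basis pursuit recovers every vector with at most $r-\Delta$ nonzero entries.

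## 1. Introduction

Consider the observation model
$$b=A\overline x+e, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ is known, $\overline x$ has exactly $r\ge2$ nonzero entries, and $e$ is noise. Finding a sparsest solution of a linear system is NP-hard (Natarajan, 1995), so one usually solves the Lasso or, when $e=0$, basis pursuit. Basis pursuit recovers all $r$-sparse vectors exactly when $A$ has the NSP of order $r$ with a constant $\gamma<1$ (Foucart and Rauhut, 2013).

Identifiability requires much less. Cohen et al. (2009) showed that a stable decoder exists whenever the NSP of order $2r$ holds with some finite constant, but their decoder searches over all supports. Sequential convex relaxation aims at the territory between these two conditions. A typical method solves a sequence of problems
$$\min_x\ \frac1{2m}\|Ax-b\|^2+\lambda\|x_{J^c}\|_1, \tag{2}$$
or their equality-constrained versions, and updates the unpenalized set $J$ along the way (Wang and Yin, 2010; Lai et al., 2018).

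Bi, Yang and Pan (2024) proved that one such method, iSCRA-TL1, reaches the oracle estimator within $r+1$ subproblems under restricted null space conditions strictly weaker than the robust NSP. Their conditions keep $\gamma<1$ and involve quantities that depend on the unknown signal. This raises two questions. How far can the condition on the design alone be relaxed while recovery stays tractable? What does each further relaxation cost?

The published hardness results known to us do not answer these questions.

- Foster et al. (2015) treat approximation for unrestricted designs.
- Zhang et al. (2014) and Gupte et al. (2024) treat prediction for ill-conditioned designs.
- Lin et al. (2026) bound the output sparsity in terms of the restricted condition number.
- Tillmann and Pfetsch (2014) show that the null space constant is hard to compute, which is a different task from recovery when a bound on it is promised.

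### 1.1 Main contributions

For $\gamma\ge1$, define the *excess*
$$\Delta:=(1-1/\gamma)\,r. \tag{3}$$

- We give an algorithm that exchanges about $\Delta$ indices of $J$ per iteration. Under the robust NSP of order $2r$ and a minimum signal condition, it returns the oracle estimator after $(rn)^{\Delta+O(1)}$ subproblems (Theorem 3).
- We prove that no algorithm, of any kind, has running time $O(n^{c\Delta})$ once $\Delta$ exceeds a constant, unless the randomized exponential time hypothesis fails (Theorem 5). The two exponents match up to a constant factor over the whole range of $\Delta$.
- We obtain an exact dichotomy: polynomial time is possible precisely when $\gamma=1+O(1/r)$ (Corollary 6).

The reduction uses several known ideas. Columns indexed by local assignments follow Dinur and Manurangsi (2018), and transitivity of consistency between planes follows Raz and Safra (1997). Constant-rate proof encodings from tensor products of algebraic geometry codes appear in Ben-Sasson et al. (2016). Random deletion is in the spirit of Valiant and Vazirani (1986). The passage from expansion to an $\ell_1$ inequality is due to Berinde et al. (2008).

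The main new step is Proposition 10. It allows random deletion to remove all highly overlapping families of false columns up to any prescribed size, with no logarithmic loss.

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$ and $\overline S=\operatorname{supp}(\overline x)$. The Euclidean norm is $\|\cdot\|$, and $x_J$ is the restriction of $x$ to $J$. The oracle estimator $x^{\rm o}$ minimizes $\|Ax-b\|$ over vectors supported in $\overline S$. Lines and planes in $[q]^3$ are always axis-parallel. A plane *in direction $i$* is a set $\{u:u_i=\xi\}$.

### 1.3 Outline of this paper

Section 2 defines the null space conditions. Section 3 presents the algorithm and its guarantee. Section 4 states the lower bound and constructs the hard designs, and Section 5 concludes. Appendix A lists the known results we use, and Appendices B and C contain the proofs.

## 2. Robust null space property with constant above one

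**Definition 1.** The matrix $A$ has the rNSP$(K,\gamma,\tau)$ if, for all $d\in\mathbb R^n$ and $|Q|\le K$,
$$\|d_Q\|_1\le\gamma\|d_{Q^c}\|_1+\tau\sqrt{K/m}\,\|Ad\|. \tag{4}$$
It has the NSP$(K,\gamma)$ if (4) holds for all $d\in\ker A$ and $|Q|\le K$.

These are the usual definitions without the restriction $\gamma<1$. For $K\ge2r$, either one makes any $2r$ columns independent. Thus $x^{\rm o}$ is unique, and $A\overline x$ determines $\overline x$.

Methods such as iSCRA-TL1 release the largest entries of the current solution from the penalty. When the null space constant of order $r$ exceeds one, that rule can select only wrong indices at its first step.

**Proposition 2.** Suppose that $\ker A$ contains no nonzero vector supported in $Q$, and that $\|d_Q\|_1>\|d_{Q^c}\|_1$ for some $d\in\ker A$. Then there is $y\ne0$ supported in $Q$ such that every minimizer of $\|x\|_1$ subject to $Ax=Ay$ vanishes on $Q$.

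## 3. Swap algorithm for sparse estimation problems

### 3.1 Sequential convex relaxation with swaps

In view of Proposition 2, we select indices by comparing optimal values. For $\lambda>0$, let $F_\lambda(J)$ be the optimal value of (2). For noiseless data, let
$$F_0(J):=\min\{\|x_{J^c}\|_1:Ax=b\}.$$

**Algorithm 1 (truncated $\ell_1$ relaxation with swaps).**

**Input:** $\lambda\ge0$, $j\in[r]$, and any $J^0\subset[n]$ with $|J^0|=r$. Set $\overline k=\lceil r(1+2r\ln r)\rceil$.

**For** $k=1,\dots,\overline k$:

1. Compute $F_\lambda(J)$ for every $J$ with $|J|=r$ and $|J\setminus J^{k-1}|\le j$.
2. Let $J^k$ be any of these sets with the smallest value.

**Output:** the least squares solution supported in $J^{\overline k}$.

### 3.2 Theoretical certificates of Algorithm 1

Put $\theta=(r-j+1)/r$ and $\nu=\|A^\top(b-Ax^{\rm o})\|_\infty/m$.

**Theorem 3.** Let $\gamma\ge1$ and $\Delta+1\le j\le r$. Suppose that one of the following holds.

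(a) $e=0$, $\lambda=0$, and $A$ has the NSP$(2r,\gamma)$.

(b) $\lambda>0$, $A$ has the rNSP$(2r,\gamma,\tau)$, and
$$\lambda(j-\Delta-1)\ge2r\nu,\qquad \min_{i\in\overline S}|x_i^{\rm o}|>2\lambda r\tau^2/\theta .$$

Then Algorithm 1 returns $x^{\rm o}$, which equals $\overline x$ in case (a), after at most $\overline k(rn)^j$ truncated $\ell_1$-norm problems.

**Remark 4.** In case (a), $F_0(J)$ approximates the missing mass $\|\overline x_{J^c}\|_1$ within a factor $\gamma$. A correct swap of $j$ indices removes at least a fraction $j/r$ of that mass, so its effect is visible once $j>\Delta$. A similar tolerance for approximate value oracles is known in submodular maximization (Horel and Singer, 2016).

## 4. Lower bound for all algorithms

### 4.1 Main theorem and its consequences

**Assumption 1 (randomized exponential time hypothesis).** For some $\sigma>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\sigma v})$.

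**Theorem 5.** Under Assumption 1, there are constants $c\in(0,1)$ and $C>1$ with the following property. Fix any integers $r$ and $K\ge2r$, and any $\gamma>1$, such that $\Delta\ge C$. Then no randomized algorithm with running time $O(n^{c\Delta})$ recovers $\overline x$ from $(A,A\overline x)$ with probability at least $2/3$ on all instances satisfying these conditions:

1. $\overline x\in\{0,1\}^n$ has exactly $r$ ones.
2. $m\le C(r/\Delta)^3K\log n$, all columns have norm at most $\sqrt m$, and the entries of $A$ lie in a finite set of rationals depending only on $r$.
3. $A$ has the rNSP$(K,\gamma,C\sqrt{r/\Delta})$.
4. Basis pursuit with $A$ recovers every vector with at most $r-\Delta$ nonzero entries.

The constant hidden in $O(n^{c\Delta})$ may depend arbitrarily on $r$, $K$ and $\gamma$.

Consider noiseless recovery of $r$-sparse vectors from rational data under the NSP$(K,\gamma)$. Let $\alpha(r,K,\gamma)$ be the infimum of the numbers $\alpha$ for which a randomized algorithm solves this problem in time $O(L^\alpha)$, where $L$ is the input length.

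**Corollary 6.** Under Assumption 1, the following hold.

(a) There are constants $c,C>0$ such that, for all $r$, $K\ge2r$ and $\gamma\ge1$,
$$c\Delta-C\le\alpha(r,K,\gamma)\le\Delta+C.$$

(b) Let $\gamma(r)\ge1$ be any function, and let $r$ be part of the input. Noiseless recovery under the NSP$(2r,\gamma(r))$ is possible in polynomial time if and only if $\gamma(r)=1+O(1/r)$.

**Proof.** For the upper bound, use Theorem 3(a) with $j=\lceil\Delta\rceil+1$ if $\Delta\le r-1$, and try all supports otherwise. The instances of Theorem 5 have $L=O(n\log n)$, which gives the lower bound.

For (b), note that $\Delta$ is bounded in $r$ exactly when $\gamma(r)=1+O(1/r)$. If it is bounded, then $j$ can be taken constant and $\overline k(rn)^j$ is polynomial. If it is unbounded, (a) excludes every fixed exponent. ∎

**Remark 7.** (a) For fixed $\gamma>1$ and $K=2r$, the hard designs have $m=O(r\log n)$ and $\tau=O(1)$, yet recovery needs time $n^{\Omega(r)}$.

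(b) Condition 4 shows that exceeding the sparsity level of basis pursuit by $\Delta$ entries costs $n^{\Omega(\Delta)}$, however large $K$ is. This is sharp for binary signals, since one can guess $\lceil\Delta\rceil$ columns, subtract them from $b$, and apply basis pursuit.

(c) Theorem 5 concerns worst-case designs given as input. It does not conflict with signal-dependent guarantees such as those of Bi, Yang and Pan (2024).

### 4.2 Construction of the hard designs

We reduce from finding the solution of a uniquely satisfiable 3-CNF formula with $N$ clauses. By Lemma 13, there is $\varepsilon>0$ such that this cannot be done in randomized time $O(2^{3\varepsilon N})$. We first encode the formula by conditions on planes.

**Proposition 8.** There is an absolute constant $C_1$ such that the following holds for arbitrarily large $q$. For every uniquely satisfiable formula with $N\ge q^3$ clauses, one can define an alphabet $\Sigma$, a linear space $\mathcal T$ of arrays $[q]^3\to\Sigma$, and a class of *admissible* functions on each plane, with these properties.

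(a) $q^3\log_2|\Sigma|\le C_1N$. For fixed $q$, admissibility can be tested in time polynomial in $N$.

(b) The scalar components of $\mathcal T$ range independently over tensor products of three linear codes. Every nonzero word of these codes has at most $0.4q$ zeros. Every admissible function is a restriction of a member of $\mathcal T$.

(c) Some $P^*\in\mathcal T$ is admissible on all planes, and the satisfying assignment can be read from it.

(d) If $P\in\mathcal T$ is admissible on more than $0.4q$ planes in each direction, then $P=P^*$.

**Parameters.** For an integer $D$, put
$$t=\lceil r/D\rceil,\quad \Lambda=\lceil8C_1D/\varepsilon\rceil,\quad k=\lceil2\log_2D\rceil,\quad \ell=\lceil800\ln(8k)\rceil .$$
Choose an integer $D_0\ge60$, depending only on $\varepsilon$, such that every $D\ge D_0$ satisfies
$$\Lambda\le D^2/2,\qquad16k^2\ell\le D. \tag{5}$$
Take $D=\max\{D_0,\lceil28r/\Delta\rceil\}$, and assume $\Delta\ge D_0$. Then $D\le r$ and $D=O(r/\Delta)$. Moreover,
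$$t\le2r/D,\qquad t+1\le r/20. \tag{6}$$
Fix $q\ge10r^D$ as in Proposition 8. All these parameters remain fixed as $N\to\infty$.

**Blocks.** Assign a tuple $\omega(\xi)\in[r]^D$ to each $\xi\in[q]$, using all tuples as evenly as possible. Each tuple is used between $0.9q/r^D$ and $1.1q/r^D$ times. Hence:

> **(S)** A property that holds for at least half of $[r]^D$ holds for $\omega(\xi)$ for more than $0.4q$ values of $\xi$.

For each *block* $U\in[r]$, let $Z_U=\{\xi:U\text{ occurs in }\omega(\xi)\}$. Block $U$ *holds* the planes $\{u_i=\xi\}$ with $i\in[3]$ and $\xi\in Z_U$. Their union $X_U$ has at most $4Dq^3/r$ points.

**Labels.** A *label* of block $U$ is a function $a:X_U\to\Sigma$ that is admissible on every plane held by $U$. We write $U(a)=U$, and labels of different blocks are regarded as distinct. The number of labels in a block is at most
$$|\Sigma|^{|X_U|}\le n_*:=2^{4C_1ND/r}. \tag{7}$$
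The $r$ restrictions of $P^*$ are the *true* labels, and all other labels are *spurious*. Two labels are *consistent* if they agree on their common domain. In particular, distinct labels of one block are inconsistent.

**Rows.** A *row* is a pair $(\{U,U'\},g)$ with $U\ne U'$ and $g:X_U\cap X_{U'}\to\Sigma$. A label $a$ of block $U$ *meets* the $r-1$ rows
$$(\{U,U'\},\,a|_{X_U\cap X_{U'}}),\qquad U'\ne U.$$
A row is *true* if a true label meets it.

**Lemma 9.** (a) A label is determined by its block and any $t$ of the rows it meets. Hence a spurious label meets fewer than $t$ true rows.

(b) If two labels are both consistent with each of $t$ labels from distinct blocks, then they are consistent with each other.

(c) Any $t$ pairwise consistent labels from distinct blocks are true.

Call a nonempty set $V$ of spurious labels *crowded* if each member shares at least $r/5$ of its rows with other members. For $a\in V$, let $\Gamma(a)$ be the set of $U$ such that the row of $a$ indexed by $\{U(a),U\}$ is shared. For each $U\in\Gamma(a)$, fix a *partner* $a^U\in V\setminus\{a\}$ meeting that row. The partner belongs to block $U(a)$ or block $U$.

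For a tuple $\omega$ of blocks, let $R(a,\omega)$ be the set of labels reachable from $a$ by zero or more moves $a'\mapsto(a')^U$, where $U$ occurs in $\omega$ and lies in $\Gamma(a')$.

**Proposition 10.** If $V$ is crowded and $a\in V$, then $|R(a,\omega)|\ge D^2/2$ for at least half of the tuples $\omega\in[r]^D$.

Labels in $R(a,\omega)$ are forced to share values, so crowded sets have short descriptions and are few. Now retain each label independently with probability
$$\rho:=2^{-\lceil\varepsilon N/r\rceil}\le n_*^{-2/\Lambda}. \tag{8}$$
For a set $V$ of labels, let $\mathcal N(V)$ be the set of rows that are met by $V$ and are not true.

**Proposition 11.** With probability $1-o(1)$ as $N\to\infty$, the retained spurious labels have the following properties.

(a) Every set $V$ of at most $\Lambda K$ of them satisfies $|\mathcal N(V)|\ge\frac34r|V|$.

(b) Every set of at most $K$ of them is contained in a set $V$ of at most $\Lambda K$ of them such that each retained spurious label outside $V$ meets fewer than $t$ rows of $\mathcal N(V)$.

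**The matrix.** The $n$ columns are the retained labels. The matrix $B$ has one row for each row met by a retained label. In the row $(\{U,U'\},g)$ with $U<U'$, the labels of $U$ that meet it have entry $+1$, those of $U'$ have entry $-1$, and all other entries vanish. Let $B'\in\{0,1\}^{r\times n}$ record the block of each label. Set
$$A_1=\frac12\begin{pmatrix}B/\lceil\sqrt r\rceil\\B'\end{pmatrix},\qquad b_1=\frac12\begin{pmatrix}\mathbf0\\\mathbf1\end{pmatrix}.$$
Neither object requires knowledge of $P^*$. If all true labels are retained, their indicator vector $\overline x$ satisfies $A_1\overline x=b_1$.

**Proposition 12.** Suppose that all true labels are retained and that the conclusions of Proposition 11 hold. Then, for all $d\in\mathbb R^n$ and $|Q|\le K$,
$$\|d_Q\|_1\le\Big(\frac{|Q\cap\overline S|}{2r}+\frac6D\Big)\|d\|_1+11\sqrt{\Lambda K}\,\|A_1d\|. \tag{9}$$

Theorem 5 follows by compressing the rows of $A_1$ and repeating the random deletion until all true labels are retained.

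## 5. Conclusions

Under the randomized exponential time hypothesis, the running time exponent of sparse recovery with null space constant $\gamma$ has order $(1-1/\gamma)r$, apart from an additive constant. Truncated $\ell_1$ relaxations attain this order. They extend polynomial-time recovery beyond $\gamma=1$ by a window of width $O(1/r)$, and no algorithm extends it further. We have not determined the best constant in the exponent, and we do not claim that the noise conditions in Theorem 3(b) are optimal.

## Appendix A. Some lemmas

**Lemma 13.** Under Assumption 1, there is $\varepsilon>0$ such that no randomized algorithm running in time $O(2^{3\varepsilon N})$ finds, with probability at least $2/3$, the solution of every uniquely satisfiable 3-CNF formula with $N$ clauses.

**Proof.** Calabro et al. (2008) proved that Assumption 1 extends, with some constant $\sigma'>0$, to formulas having at most one solution. The sparsification lemma (Impagliazzo et al., 2001) writes such a formula as a disjunction of at most $2^{\sigma'v/2}$ formulas with $O(v)$ clauses, in time $2^{\sigma'v/2}\operatorname{poly}(v)$. Each of them has at most one solution. Run the supposed algorithm on each, with a time limit, and check its output. For small $\varepsilon$, this decides satisfiability in time $O(2^{\sigma'v})$. ∎

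**Lemma 14.** Let $\mathbb F=\mathbb F_{1024}$. For arbitrarily large $q$, there are linear codes $\mathcal C\subset\mathcal C'\subset\mathbb F^q$ such that:

- $h:=\dim\mathcal C\ge q/20$;
- $\mathcal C'$ contains all coordinatewise products of at most four words of $\mathcal C$;
- every nonzero word of $\mathcal C'$ has at most $0.4q$ zeros.

**Proof.** Over $\mathbb F$ there are function fields of unbounded genus whose ratio of rational places to genus tends to $31$ (Garcia and Stichtenoth, 1995). Take one with $q+1$ rational places and genus at most $q/20$. Let $O$ be one of these places, and put $p=\lfloor q/10\rfloor$. Evaluate the Riemann–Roch spaces $\mathcal L(pO)$ and $\mathcal L(4pO)$ at the other $q$ places. A nonzero function in the second space has at most $4p$ zeros, and Riemann's inequality gives $h\ge p+1-q/20$. ∎

**Lemma 15 (three-stage routing).** Every permutation $\pi$ of a finite product $X\times Y$ can be written, in polynomial time, as $\pi_1\circ\pi_2\circ\pi_3$. Here $\pi_1$ and $\pi_3$ preserve the first coordinate, and $\pi_2$ preserves the second.

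**Proof.** This is classical. Form a bipartite multigraph on two copies of $X$, joining the first coordinate of each element to that of its image. It is $|Y|$-regular, so König's theorem gives a proper edge coloring by $Y$. If $\pi(x,y)=(x',y')$ and its edge has color $z$, use the route $(x,y)\to(x,z)\to(x',z)\to(x',y')$. ∎

**Lemma 16** (Liaw et al., 2017). There is an absolute constant $C_2$ such that the following holds. If $G$ has $m$ rows of independent uniform signs, $\Theta$ is a bounded set, and $g$ is a standard Gaussian vector, then
$$\mathbb E\sup_{v\in\Theta}\big|\|Gv\|-\sqrt m\|v\|\big|\le C_2\,\mathbb E\sup_{v\in\Theta}|\langle g,v\rangle|.$$

## Appendix B. Proofs for Sections 2 and 3

### B.1 Proof of Proposition 2

Choose a nonzero $d\in\ker A$ maximizing $g=\|d_Q\|_1/\|d_{Q^c}\|_1$. The maximum exists by compactness, and $g>1$. Let $y$ equal $d$ on $Q$ and vanish elsewhere. The vector $y-d$ is feasible and has $\ell_1$-norm $\|y\|_1/g$.

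For any feasible $x$, we have $x-y\in\ker A$, so $\|(y-x)_Q\|_1\le g\|x_{Q^c}\|_1$. Therefore
$$\|x\|_1\ge\|y\|_1/g+(1-1/g)\|x_Q\|_1,$$
and every minimizer has $x_Q=0$. ∎

### B.2 Proof of Theorem 3

Let $\Phi(J)=\|x^{\rm o}_{J^c}\|_1$. In case (a), put $\widehat F=F_0$ and $\zeta=0$. In case (b), put
$$\widehat F=\frac1\lambda\Big(F_\lambda-\frac{\|Ax^{\rm o}-b\|^2}{2m}\Big),\qquad\zeta=\lambda r\tau^2.$$
We first show that, for $|J|=r$,
$$\theta\Phi(J)-\zeta\le\widehat F(J)\le\Phi(J). \tag{10}$$
The upper bound follows by taking $x=x^{\rm o}$. For the lower bound, take any feasible $x$, and write $d=x-x^{\rm o}$ and $Q=J\cup\overline S$. Then $|Q|\le2r$, and
$$\|x_{J^c}\|_1=\|x_{\overline S\setminus J}\|_1+\|d_{Q^c}\|_1,\qquad \|x_{\overline S\setminus J}\|_1+\theta\|d_Q\|_1\ge\theta\Phi(J). \tag{11}$$
In case (a), $\|d_{Q^c}\|_1\ge\|d_Q\|_1/\gamma$ and $1/\gamma=1-\Delta/r\ge\theta$. This proves (10).

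In case (b), let $\eta=\nu/\lambda$. The hypothesis on $\lambda$ gives $\eta\le1/2$ and $1/\gamma-2\eta\ge\theta$. After expanding the square, the normalized objective at $x$ is at least
$$\frac{\|Ad\|^2}{2m\lambda}+\|x_{\overline S\setminus J}\|_1+(1-\eta)\|d_{Q^c}\|_1-\eta\|d_Q\|_1.$$
By (4) and $\gamma\ge1$, this is at least
$$\frac{\|Ad\|^2}{2m\lambda}-\tau\sqrt{2r/m}\,\|Ad\|+\|x_{\overline S\setminus J}\|_1+\theta\|d_Q\|_1.$$
The first two terms sum to at least $-\zeta$, so (11) gives (10).

Now let $s=|\overline S\setminus J^{k-1}|$ and $x_{\min}=\min_{i\in\overline S}|x_i^{\rm o}|$. In both cases $\zeta<\theta x_{\min}/2$.

If $s\le j$, then $\overline S$ is a candidate. By (10), $\Phi(J^k)\le\zeta/\theta<x_{\min}$, so $J^k=\overline S$. In particular, the algorithm stays at $\overline S$ once it arrives there.

If $s>j$, exchange $j$ indices of $J^{k-1}\setminus\overline S$ for the $j$ missing indices with the largest $|x_i^{\rm o}|$. Comparing $J^k$ with this candidate gives
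$$\theta\Phi(J^k)\le(1-j/s)\Phi(J^{k-1})+\zeta\le\Big(\theta-\frac1{2s}\Big)\Phi(J^{k-1}).$$
Here we used $1-j/s\le\theta-1/s$ and $\zeta\le x_{\min}/2\le\Phi(J^{k-1})/(2s)$. Hence $\Phi(J^k)\le(1-\frac1{2r})\Phi(J^{k-1})$.

Every nonzero value of $\Phi$ lies in one of the $r$ intervals $[\,|x_i^{\rm o}|,\,r|x_i^{\rm o}|\,]$ with $i\in\overline S$. Each interval contains at most $1+2r\ln r$ terms of the sequence $\Phi(J^k)$. Thus $J^{\overline k}=\overline S$. Finally, each iteration examines at most $\binom rj\binom nj\le(rn)^j$ sets. ∎

## Appendix C. Proofs for the main results of Section 4

### C.1 Proof of Proposition 8

Take the codes of Lemma 14. Order the coordinates so that every vector in $\mathbb F^{[h]}$ extends uniquely to a word of $\mathcal C$. Let $\mathcal C_0$ consist of the words of $\mathcal C'$ that vanish on $[h]$.

**Step 1: equations within planes.** By repeating literals and clauses, assume that there are $h^3\kappa\le2N$ clauses, each with three literal positions. Put $\kappa$ clauses at each point of $[h]^3$. The literal positions then form the set $\Omega=[h]^3\times[3\kappa]$.

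Let $\pi$ be a permutation of $\Omega$ whose cycles are the sets of occurrences of the variables. Apply Lemma 15 with the coordinate $u_1$ as the first factor. We obtain $\pi=\pi_1\circ\pi_2\circ\pi_3$, where $\pi_1,\pi_3$ preserve $u_1$ and $\pi_2$ preserves $u_2$.

For unknowns $w_0,w_1,w_2:\Omega\to\mathbb F$, impose
$$w_0^2=w_0,\quad w_1=w_0\circ\pi_1,\quad w_2=w_1\circ\pi_2,\quad w_0=w_2\circ\pi_3.$$
For each clause, also impose $\prod_p(w_0(p)-s_p)=0$. Here $p$ runs over its three positions, and $s_p\in\{0,1\}$ is the value that satisfies the literal at $p$.

These equations force $w_0=w_0\circ\pi$, and their solutions correspond bijectively to satisfying assignments. So there is exactly one solution $w:[h]^3\to\mathbb F^{9\kappa}$.

Each equation has degree at most three and involves a single plane in direction $1$ or $2$. After adding trivial equations, the system becomes
$$\Psi_{i,\xi}(w[i,\xi])=0\qquad(i\in\{1,2\},\ \xi\in[h]). \tag{12}$$
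Here $w[i,\xi]$ is the restriction of $w$ to the points with $u_i=\xi$ whose other two coordinates lie in $[h]$. Each $\Psi_{i,\xi}$ is a polynomial map of degree at most three into $(\mathbb F^{10\kappa})^{[h]^2}$.

Extend each coefficient of $\Psi_{i,\xi}$, as a function of $\xi$, to a word of $\mathcal C$. This defines $\Psi_{i,\xi}$ for all $\xi\in[q]$.

**Step 2: the encoding.** Let $\Sigma=\mathbb F^{29\kappa}$. Let $\mathcal T$ consist of the arrays $(W,Y_1,Y_2)$ with

- $9\kappa$ components of $W$ in $\mathcal C\otimes\mathcal C\otimes\mathcal C$;
- $10\kappa$ components of $Y_1$ in $\mathcal C_0\otimes\mathcal C\otimes\mathcal C$;
- $10\kappa$ components of $Y_2$ in $\mathcal C\otimes\mathcal C_0\otimes\mathcal C$.

A function on $\{u_i=\xi\}$ is admissible if it is a restriction of a member of $\mathcal T$ and, when $i\in\{1,2\}$, it satisfies
$$Y_i[i,\xi]=\Psi_{i,\xi}(W[i,\xi]). \tag{13}$$
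Since $q\le20h$ and $h^3\kappa\le2N$, parts (a) and (b) follow.

**Step 3: existence and uniqueness.** For any $W$ as above, each entry of the right side of (13) is a word of $\mathcal C'$ as a function of $\xi$. If $W$ extends the solution $w$, this word lies in $\mathcal C_0$ by (12). We can therefore define $Y_i$ by (13) and extend it by $\mathcal C$ in the other two directions. This gives $P^*$ and proves (c).

Under the hypothesis of (d), corresponding entries on the two sides of (13) are words of $\mathcal C'$ that agree at more than $0.4q$ positions. Hence (13) holds for all $\xi$. Its left side vanishes for $\xi\in[h]$, so the restriction of $W$ to $[h]^3$ solves (12). This determines $W$, and (13) then determines $Y_1$ and $Y_2$. ∎

### C.2 Proof of Lemma 9

Let $u$ lie in the domains of two labels $a,a'$. Each of their blocks holds a plane through $u$, and these two planes contain a common line through $u$. Call it a *common line*. Its *$\xi$-th point* is the point whose varying coordinate equals $\xi$. Proposition 8(b) and the definition of $X_U$ give:

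> **(L)** If $a,a'$ agree at more than $0.4q$ points of a common line, they agree on all of it. The $\xi$-th point of the line belongs to $X_U$ for every $U$ occurring in $\omega(\xi)$.

A uniform tuple in $[r]^D$ avoids $t$ given blocks with probability $(1-t/r)^D<1/2$. By (S), the union $Z$ of their sets $Z_U$ has more than $0.4q$ elements.

(a) Suppose that two labels of one block share $t$ rows. Define $Z$ from the $t$ other blocks indexing those rows. On every common line, the labels agree at the $\xi$-th point for all $\xi\in Z$. By (L), they are equal.

(b) Define $Z$ from the blocks of the $t$ given labels. For $\xi\in Z$, both labels agree with one of the given labels at the $\xi$-th point of any common line. Apply (L).

(c) The labels combine into one function $f$ on the union of the planes $\{u_i=\xi\}$ with $\xi\in Z$, and $f$ is admissible on each of these planes.

Consider a scalar component, with tensor code $\mathcal C_1\otimes\mathcal C_2\otimes\mathcal C_3$. On every line of $Z^3$, this component lies in the corresponding punctured code $\mathcal C_i|_Z$. Its restriction to $Z^3$ therefore lies in $\bigotimes_i\mathcal C_i|_Z$. Hence some $P\in\mathcal T$ agrees with $f$ on $Z^3$.

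Restriction to $Z$ is injective on each $\mathcal C_i$, so restriction to $Z^2$ is injective on each product of two of them. Thus $P=f$ on every plane with $\xi\in Z$. Proposition 8(d) gives $P=P^*$. ∎

### C.3 Proof of Proposition 10

All random tuples below have independent uniform entries in $[r]$.

**Step 1: inconsistent labels rarely reach a common label.** Let $a,a'\in V$ be inconsistent, and take a common line through a point where they differ. Let $u$ be its $\xi$-th point.

The point $u$ belongs to $X_{U(a)}$, to $X_{U(a')}$, and to $X_U$ for all $U$ in $\omega(\xi)$. By induction on the number of moves, every label in $R(a,\omega(\xi))$ takes the value $a(u)$ at $u$. The same holds for $a'$. If the two reachable sets intersect, then $a(u)=a'(u)$. By (S) and (L), they intersect with probability less than $1/2$ for a random tuple of length $D$.

By (5), such a tuple contains $8k$ independent subtuples of length $2k\ell$. Let $y$ be the probability of intersection for one subtuple. Reachable sets grow with the tuple, so $(1-y)^{8k}>1/2$. Thus, for a random tuple $\omega$ of length at most $2k\ell$,
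$$\Pr\{R(a,\omega)\cap R(a',\omega)\ne\emptyset\}\le\frac1{8k}. \tag{14}$$

**Step 2: every label soon reaches an inconsistent pair.** Fix $a\in V$. We claim that, for a random tuple of length two, $R(a,\omega)$ contains an inconsistent pair with probability at least $1/800$.

If $a^U$ belongs to block $U(a)$ for at least $r/10$ values of $U$, the claim holds because each such partner is inconsistent with $a$.

Otherwise, let $\mathcal W$ be the set of partners $a^U$ that belong to block $U$. They come from distinct blocks, and $|\mathcal W|\ge r/10\ge2t$ by (6). Let $\mathcal W_1$ consist of the members that are consistent with at least three quarters of $\mathcal W$.

Any two members of $\mathcal W_1$ are both consistent with at least $|\mathcal W|/2\ge t$ members of $\mathcal W$. By Lemma 9(b), they are consistent with each other. Since they are spurious, Lemma 9(c) gives $|\mathcal W_1|<t\le|\mathcal W|/2$. Hence $\mathcal W$ contains at least $|\mathcal W|^2/8\ge r^2/800$ ordered inconsistent pairs, which proves the claim.

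Repeating $\ell$ times, we obtain for a random tuple of length $2\ell$
$$\Pr\{R(a,\omega)\text{ contains no inconsistent pair}\}\le\exp(-\ell/800)\le\frac1{8k}. \tag{15}$$

**Step 3: doubling.** For $0\le i\le k$ and a random tuple $\omega$ of length $2i\ell$, put
$$g_i=\min_{a\in V}\ \mathbb E\min\{2^{-i}|R(a,\omega)|,\,1\}.$$
Then $g_0=1$.

For $i<k$, split a tuple of length $2(i+1)\ell$ as $\omega=(\omega',\omega'')$, where $\omega'$ has length $2\ell$. Outside the event in (15), choose an inconsistent pair $a_1,a_2\in R(a,\omega')$ as a function of $\omega'$. Then
$$R(a,\omega)\supset R(a_1,\omega'')\cup R(a_2,\omega'').$$
Given $\omega'$, this union is disjoint except with probability $1/(8k)$, by (14). For $x,y\ge0$ we have
$$\min\Big\{\frac{x+y}2,1\Big\}\ge\frac{\min\{x,1\}+\min\{y,1\}}2.$$
It follows that $g_{i+1}\ge g_i-1/(4k)$, so $g_k\ge3/4$.

A $[0,1]$-valued variable with mean at least $3/4$ is at least $1/2$ with probability at least $1/2$. Thus $|R(a,\omega)|\ge2^{k-1}\ge D^2/2$ with probability at least $1/2$. Lengthening the tuple to $D$ preserves this bound. ∎

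### C.4 Proof of Proposition 11

In this proof, $O(1)$ denotes a quantity independent of $N$.

(a) We count the crowded sets of size $v\le\Lambda K$. Number the members of such a set. Its *pattern* records their blocks, the sets $\Gamma(a)$, and the numbers of the partners. There are $O(1)$ patterns, and each pattern determines all reachable sets. Fix a pattern that occurs.

For each point $u$, form a graph on the members $a$ with $u\in X_{U(a)}$. Join $a$ to $a^U$ whenever $U\in\Gamma(a)$ and $u\in X_U$. This graph depends only on the pattern and $u$, and all labels in a component take the same value at $u$.

Record that value for every $u$ and every component with at least $\Lambda$ members. At most $\sum_a|X_{U(a)}|/\Lambda$ symbols are recorded. By (7), there are at most $n_*^{v/\Lambda}$ possible records.

The pattern and the record determine every member $a$. Indeed, take any line in a plane held by $U(a)$. At its $\xi$-th point, the component of $a$ contains $R(a,\omega(\xi))$. By Proposition 10, (5) and (S), the value of $a$ is recorded at more than $0.4q$ points of the line. By (L), this determines $a$ on the line.

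There are therefore $O(1)\,n_*^{v/\Lambda}$ crowded sets of size $v$. By (8), each is retained with probability at most $n_*^{-2v/\Lambda}$. With probability $1-o(1)$, no crowded set of size at most $\Lambda K$ is retained.

On this event, every nonempty $V$ as in (a) has a member that shares fewer than $r/5$ rows with the other members. By Lemma 9(a) and (6), this member contributes at least $r-1-r/5-t\ge3r/4$ rows to $\mathcal N(V)$ that no other member meets. Remove it and use induction.

(b) Start with the given set. As long as some retained spurious label outside the current set $V$ meets at least $t$ rows of $\mathcal N(V)$, add it to $V$.

If the size reaches $\Lambda K$, we obtain a sequence of $\Lambda K$ distinct retained labels in which every label after the first $K$ shares $t$ rows with earlier labels. There are $O(1)$ ways to specify the blocks, the block pairs indexing those rows, and the earlier labels involved. By Lemma 9(a), these data and the first $K$ labels determine the sequence.

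The probability that some such sequence is retained is thus at most
$$O(1)\,n_*^K\rho^{\Lambda K}\le O(1)\,n_*^{-K}=o(1).$$
Outside this event, the process stops at a set with the required property. ∎

### C.5 Proof of Proposition 12

We will use the bounds $\|Bd\|\le4\sqrt r\,\|A_1d\|$ and $\|B'd\|\le2\|A_1d\|$.

**Spurious labels.** Let $V\supset Q\setminus\overline S$ be given by Proposition 11(b). For a row $p\in\mathcal N(V)$, let $\mu_p$ be the largest $|d_a|$ among the members of $V$ that meet $p$. Proposition 11(a) gives
$$\sum_{p\in\mathcal N(V)}\mu_p=\int_0^\infty\big|\mathcal N(\{a\in V:|d_a|>s\})\big|\,ds\ge\frac{3r}4\|d_V\|_1.$$
By the triangle inequality,
$$|(Bd)_p|\ge2\mu_p-\sum_{a\text{ meets }p}|d_a|.$$

Each member of $V$ meets at most $r$ rows of $\mathcal N(V)$. Every other retained spurious label meets fewer than $t$ of them, and true labels meet none. Summing over the at most $r\Lambda K$ rows of $\mathcal N(V)$ and applying Cauchy–Schwarz, we get
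$$\sqrt{r\Lambda K}\,\|Bd\|\ge\frac r2\|d_V\|_1-t\|d\|_1.$$
Together with (6), this yields
$$\|d_{Q\setminus\overline S}\|_1\le\frac4D\|d\|_1+8\sqrt{\Lambda K}\,\|A_1d\|. \tag{16}$$

**True labels.** Identify $\overline S$ with $[r]$, so that $d_U$ is the entry at the true label of block $U$. Put $I=Q\cap\overline S$.

The number $|d_U|$ is at most $|(B'd)_U|$ plus the $\ell_1$-mass of $d$ on the spurious labels of block $U$. Hence
$$2\|d_{\overline S}\|_1\le\|d\|_1+\sqrt r\,\|B'd\|. \tag{17}$$

For the true row $p$ indexed by $\{U,U'\}$,
$$|d_U|-|d_{U'}|\le|(Bd)_p|+\sum_{\text{spurious }a\text{ meeting }p}|d_a|.$$
Sum this over the at most $r^2/4$ pairs with $U\in I$ and $U'\notin I$. By Lemma 9(a),
$$r\|d_I\|_1-|I|\,\|d_{\overline S}\|_1\le\frac r2\|Bd\|+t\|d\|_1.$$
Combining this with (17) and (6), we obtain
$$\|d_I\|_1\le\Big(\frac{|I|}{2r}+\frac2D\Big)\|d\|_1+3\sqrt r\,\|A_1d\|.$$
Adding (16) proves (9). ∎

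### C.6 Proof of Theorem 5

**Compression.** Let $G$ be a matrix of independent uniform signs with $m$ rows. Put $A=GA_1$ and $b=Gb_1$.

The columns of $A_1$ have norm at most $1/\sqrt2$. For $\Theta=\{A_1d:\|d\|_1\le1\}$, the right side in Lemma 16 is therefore at most $C_2\sqrt{2\ln(2n)}$. By Markov's inequality, we can choose $m=O(D^2\Lambda K\log n)$ so that, with probability at least $0.9$,
$$\Big|\frac{\|Ad\|}{\sqrt m}-\|A_1d\|\Big|\le\frac{\|d\|_1}{11D\sqrt{\Lambda K}}\qquad\text{for all }d. \tag{18}$$

**Verification of the conditions.** Suppose that (18) and the hypotheses of Proposition 12 hold. Then $b=A\overline x$, and condition 1 holds.

Condition 2 follows from (18), from $\Lambda=O(D)=O(r/\Delta)$, and from the fact that each column of $A_1$ has $r$ nonzero entries, taken from a set depending only on $r$.

For $|Q|\le K$, inequalities (9) and (18) give
$$\|d_Q\|_1\le\Big(\frac{|Q\cap\overline S|}{2r}+\frac7D\Big)\|d\|_1+11\sqrt{\Lambda K/m}\,\|Ad\|. \tag{19}$$
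Since $|Q\cap\overline S|\le r$, the matrix $A$ has the rNSP$(K,\gamma',44\sqrt\Lambda)$ with $\gamma'=(D+14)/(D-14)$. Moreover,
$$1-1/\gamma'\le28/D\le\Delta/r=1-1/\gamma.$$
Hence $\gamma'\le\gamma$, which proves condition 3.

If $|Q|\le r-\Delta$ and $0\ne d\in\ker A$, then (19) gives
$$\|d_Q\|_1\le\Big(\frac12-\frac\Delta{4r}\Big)\|d\|_1.$$
Thus $\|d_Q\|_1<\|d_{Q^c}\|_1$, which proves condition 4.

**The reduction.** Suppose that a recovery algorithm with running time $O(n^{c\Delta})$ exists. Given a uniquely satisfiable formula, perform the following trial.

1. Enumerate the labels, carry out the random deletion, and form $(A,b)$.
2. Run the recovery algorithm, stopping it if it exceeds its time bound.
3. If it selects one label in each block, read an assignment from these labels and check it against the formula.

The sets $X_U$ cover $[q]^3$, so recovering $\overline x$ reveals $P^*$ and hence the satisfying assignment.

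All true labels are retained with probability $\rho^r$. This event is independent of the event in Proposition 11, which concerns only spurious labels. For large $N$, a trial therefore succeeds with probability at least
$$\rho^r\,(1-o(1))\cdot0.9\cdot\tfrac23\ge\rho^r/2.$$
Hence $10\rho^{-r}=O(2^{\varepsilon N})$ independent trials find the assignment with probability greater than $2/3$.

Since $n\le rn_*$, a trial takes time $n_*^{c\Delta+3}\operatorname{poly}(N)$. By (7) and the choice of $D$,
$$\log_2n_*\le C_3N/\Delta,$$
where $C_3$ depends only on $\varepsilon$. Choose $c$ small and $C\ge D_0$ large, in terms of $\varepsilon$ alone, so that $C$ covers the constants in conditions 2 and 3 and $C_3(c+3/C)\le\varepsilon$.

For $\Delta\ge C$, the total time is then $2^{2\varepsilon N}\operatorname{poly}(N)=O(2^{3\varepsilon N})$. This contradicts Lemma 13. ∎
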